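# A Hyperplane Proof of the MRI-v1 Invariance Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that relies on spurious features can fail when its environment changes. Huh and Baidya (2022) proposed the MRI-v1 constraint to prevent this. They proved that it removes all $d_s$ spurious features from a linear predictor, given more than $d_s$ training environments in general linear position. Their proof passes through the rank of a centered moment matrix. This note derives the theorem from one identity and the definition of general position: a nonzero spurious weight would be the normal of a hyperplane through all the environments' moments. No matrix, centering or rank is needed. The hypothesis that the proof uses is also the weakest possible condition on those moments.

## 1 Introduction

A feature may predict the label during training and stop doing so after deployment. Invariant learning tries to exclude such features by comparing several training environments. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) compares the expected label given the representation. Mirror Reflected IRM (MRI; Huh and Baidya, 2022) exchanges these roles, and its practical form, MRI-v1, compares a single number across environments. The main guarantee for MRI-v1, Theorem 5.1 of that paper, is the subject of this note.

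**Related Works.** The closest work, and the shortest earlier proof of the theorem known to me, is that of Huh and Baidya. The theorem is theirs, as is the first step below, which expands the constraint by linearity. Commented-out drafts in their arXiv source also avoid centering, one of them by taking differences of means and appealing to linear independence.

The data model comes from Rosenfeld et al. (2021), who analyzed IRM in its Gaussian case. Chen and Bühlmann (2021) studied the matching of label-conditioned means. Wald et al. (2021) used a general position condition to show that calibration across environments removes spurious weights. Wang et al. (2022) gave the geometric picture in which the environments' class means determine the spurious subspace, which they recover by principal component analysis. Zhou et al. (2026) use a related rank condition for identifiability. The fact about hyperplanes used here is standard affine geometry.

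**Our Contributions.** Section 4 proves the theorem at full strength directly from the definitions, without citing any result. Section 5 identifies the steps of the original argument that are removed. Appendix A, which the proof does not use, shows that no weaker condition on the moments could give the theorem.

## 2 Problem Formulation

In each environment $e\in\mathcal E$, a label $y\in\mathbb R$, invariant features $z_i\in\mathbb R^{d_i}$ and spurious features $z_s\in\mathbb R^{d_s}$ are drawn from the structural equation model (SEM)

$$
P_e(y,z_i,z_s)=P(y,z_i)\,P_e(z_s\mid y). \tag{1}
$$

Thus the law of $(y,z_i)$ does not depend on $e$. Both causal directions $Y\to Z_i$ and $Z_i\to Y$ are allowed, and no noise model is assumed.

The input is $x=g(z_i,z_s)$ for a fixed injective linear map $g$. For a linear predictor $f$, the composition $f\circ g$ is linear, so the output has the form

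$$
o=f(x)=w_i\cdot z_i+w_s\cdot z_s. \tag{2}
$$

The risk is $\mathcal L_e(f)=\mathbb E_e[l(o,y)]$, where $l$ is the square loss or the binary cross-entropy loss:

$$
l_{\rm sq}=\tfrac12(o-y)^2,\qquad
l_{\log}=-(1+y)\log\eta(o)-(1-y)\log(1-\eta(o)),
$$

with $\eta(o)=1/(1+\exp(-o))$. Differentiating gives

$$
\partial_y l(o,y)=\kappa y-o, \tag{3}
$$

where $\kappa=1$ for $l_{\rm sq}$ and $\kappa=0$ for $l_{\log}$. As is implicit in the original statement, $yz_i$, $yz_s$ and $\kappa y^2$ are integrable. The *spurious moment* of environment $e$ is the point

$$
m_e=\mathbb E_e[yz_s]\in\mathbb R^{d_s}.
$$

## 3 MRI-v1 Invariance

Let $\mathcal E_{\rm tr}\subseteq\mathcal E$ be a finite, nonempty set of training environments.

**Definition 3.1** (Huh and Baidya, 2022). A predictor $f$ satisfies the *MRI-v1 constraint* if

$$
\delta\mathcal L_e(f)=\mathbb E_e[\,y\,\partial_y l(o,y)\,]
$$

takes the same value for all $e\in\mathcal E_{\rm tr}$. The MRI-v1 method minimizes the average training risk subject to this constraint.

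**Remark.** Huh and Baidya also write the constraint as the constancy of $\mathbb E_e[oy]$. That form is the case $\kappa=0$ of the calculation below.

**Definition 3.2** (standard; see, e.g., Suk and Zeng, 2023). A *hyperplane* in $\mathbb R^{d_s}$ is a set $\{m: v\cdot m=b\}$ with $v\ne0$ and $b\in\mathbb R$. A family of more than $d_s$ points is in *general linear position* if no hyperplane contains more than $d_s$ of them.

## 4 Analytic Results

### 4.1 General Linear SEM

**Theorem 4.1** (Huh and Baidya, 2022, Theorem 5.1). *Suppose that $|\mathcal E_{\rm tr}|>d_s$ and that the points $m_e$, $e\in\mathcal E_{\rm tr}$, are in general linear position. Then every linear predictor satisfying the MRI-v1 constraint has $w_s=0$.*

*Proof.* By (2) and (3),

$$
w_s\cdot m_e=\mathbb E_e[\,y(\kappa y-w_i\cdot z_i)\,]-\delta\mathcal L_e(f). \tag{4}
$$

The right side is constant over $\mathcal E_{\rm tr}$: the first term by (1), the second by the constraint. If $w_s\neq0$, then (4) puts all $|\mathcal E_{\rm tr}|>d_s$ points on one hyperplane, contradicting general position. ∎

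**Remark.** If $w_s=0$, the law of $(o,y)$ is the same in every environment, seen or unseen, so the constraint holds and the risk does not depend on $e$. Under the theorem's hypotheses, the feasible predictors are therefore exactly those with $w_s=0$. The MRI-v1 solutions are exactly the risk minimizers among them.

**Remark.** The proof uses the hypotheses only through their consequence

$$
\text{no hyperplane contains all the points } m_e,\ e\in\mathcal E_{\rm tr}. \tag{5}
$$

Huh and Baidya do not define general linear position, but the choice of definition does not affect the strength of the result. By Proposition A.1, any condition on the $m_e$ that makes their theorem true implies (5), so it is covered by the proof above.

### 4.2 Minimal Example: $d_i=1,\ d_s=1,\ |\mathcal E_{\rm tr}|=2$

A hyperplane in $\mathbb R$ is a point, so general position means $m_1\ne m_2$. In the toy Colored MNIST problem, $y=\pm1$, and the color bit $z_s$ equals $y$ with probability $p_e$ and $-y$ otherwise. Hence $m_e=2p_e-1$. For $p_1=0.9$ and $p_2=0.8$, the constraint says $0.8\,w_s=0.6\,w_s$, so the color is discarded.

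If instead $p_1=p_2=0.9$, every $w_s$ is feasible, although both moments are nonzero. General position must therefore refer to affine hyperplanes. It would not suffice to require that every $d_s$ of the moments be linearly independent.

## 5 Discussion

**Comparison with the original proof.** After expanding the constraint, Huh and Baidya take four steps:

1. Collect the moments in a matrix $M$.
2. Subtract their mean $\bar m$ from each column to obtain $M'$, and rewrite the constraint as $w_s^\top M'=0$.
3. State that $\operatorname{rank}M'=d_s$.
4. Use the triviality of the left kernel of a matrix of full row rank.

Step 3 is the only place where the hypotheses on the environments' number and position enter, and its verification is left to the reader. The direct verification runs as follows. A smaller rank would give some $v\neq0$ with $v^\top M'=0$. Then $v\cdot m_e=v\cdot\bar m$ for every $e$, so all the moments would lie on a hyperplane.

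Written out in this way, the original proof converts a hyperplane equation into a matrix equation, and then converts back in order to find the rank. Applying general position to $w_s$ itself removes both conversions and all four steps. Only the expansion and the last clause of the verification remain.

**Limitations.** The original proof is correct and already short, so the saving is modest. It comes from removing an intermediate construction, and the underlying geometry is unchanged. Like the original, the theorem concerns population expectations and an exactly enforced constraint. It makes no claim about finite samples, finite penalty weights or nonlinear predictors.

## Appendix A: Necessity of the Hyperplane Condition

If (5) fails, then by (4) the normal of a common hyperplane is a feasible nonzero value of $w_s$. The next result shows that minimizing the risk need not remove the spurious weight either.

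**Proposition A.1.** *Let $d_i\ge1$, and let $(m_e)_{e\in\mathcal E_{\rm tr}}$ be any points on a common hyperplane in $\mathbb R^{d_s}$. There is a model of the form (1) with these spurious moments in which MRI-v1 with square loss has a solution, and every solution has $w_s\neq0$.*

*Proof.* Write the hyperplane as $v\cdot m=b$ with $\|v\|=1$. Let $g$ be the identity, and set

$$
y\sim\mathcal N(0,1),\qquad u=y^2-1,\qquad z_i=(y+u,0,\dots,0),\qquad z_s=y\,m_e+(1+b)\,u\,v .
$$

Then $\mathbb E[y^2]=1$, $\mathbb E[yu]=0$ and $\mathbb E[u^2]=2$. In particular, $\mathbb E_e[yz_s]=m_e$. In every training environment,

$$
(1+b)\,z_{i,1}-v\cdot z_s=(1+b)(y+u)-by-(1+b)u=y .
$$

This linear predictor has $\mathcal L_e=\delta\mathcal L_e=0$ throughout $\mathcal E_{\rm tr}$, so it is feasible and optimal. A predictor with $w_s=0$ has output $a(y+u)$ for some $a\in\mathbb R$. Its risk is $\tfrac12(a-1)^2+a^2>0$, so it is not optimal. ∎
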